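# Forbidden Blow-ups and the Complexity of Minimum Feedback Arc Set on Tournaments

Claude

*Autonomous unpublished manuscript*

## Abstract

Veerathu and Rajkumar solved the minimum feedback arc set problem (MFAST) on rank 2 tournaments, using the fact that these avoid two four-node configurations, the *diamonds*. We ask which forbidden configurations make MFAST tractable. Let $\mathbf H[k]$ be the tournament obtained from $\mathbf H$ by replacing every node with a transitive tournament on $k$ nodes. Our main result is that, for every fixed $k$, MFAST can be solved exactly in polynomial time on all tournaments that avoid $\mathbf D[k]$, where $\mathbf D$ is a diamond. The exponent depends on $k$ and is not explicit.

We also prove a converse. Fix any $\mathbf H$ and any $k\ge6$, and forbid $\mathbf H[k]$ together with all its flips (reversals of a cut). Then MFAST is polynomial time solvable if some flip of $\mathbf H$ lies in a blow-up of a diamond, and NP-hard otherwise. When $\mathbf H[k]$ alone is forbidden and $k\geq 6$, we determine the complexity for every $\mathbf H$ except the blow-ups of one five-node tournament.

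## 1 Introduction

A tournament records a winner for every pair of $n$ nodes. The MFAST problem asks for a ranking of the nodes that contradicts as few of these outcomes as possible. It is NP-hard [1; 4; 6].

Veerathu and Rajkumar [23] proposed to attack MFAST through forbidden configurations. They showed that rank 2 tournaments contain no *diamond*, that is, no 3-cycle together with a node that beats all of it or loses to all of it. From this they derived a polynomial time algorithm, and they asked how far the approach extends to higher ranks.

Their algorithm relies on an exact circular description of the input, which a single diamond destroys. This raises a more basic question: which configurations make MFAST easy when they are forbidden? We study it for blow-ups, in which each node of a pattern is replaced by a group of similar nodes. Forbidding a blow-up is a much weaker assumption than forbidding the pattern, since the pattern may still occur in very many places.

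**Our Contributions.** The first contribution is an exact algorithm, `HalveRank`, that runs in polynomial time whenever one fixed blow-up of one diamond is forbidden (Theorem 6). It also counts the optimal rankings. It needs no embedding, and the classes it covers have unbounded rank.

The second is the structure behind the algorithm. In these tournaments every optimal ranking consists of a bounded number of nearly transitive runs (Theorem 4). Only $O(m+\log n)$ nodes can change their run at an extra cost of at most $m$ (Theorem 5).

The third is a matching hardness result (Theorem 9). Forbidden configurations of rank classes always come in whole flip classes [19]. For flip classes of $k$-fold blow-ups with $k\ge 6$ we obtain a complete dichotomy, and the diamond is exactly the boundary. Without flips, one pattern remains open.

## 2 Related Work

The closest work is the rank 2 algorithm of [23]. Rajkumar, Veerathu and Mir [19] identified the rank 2 class with the locally transitive tournaments and studied flip classes. Exact polynomial time algorithms are also known for Möbius-free tournaments, even with weights [5; 21], and for tournaments with a ranking whose backward edges form a matching [8]. Kim, Kwon and Lee [18] gave one for semicomplete digraphs of bounded cycle rank. Our theorem covers the rank 2 class and tournaments of bounded cycle rank, with a far larger exponent than those algorithms have.

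Hardness is known for majority tournaments of a bounded number of voters [3]. Spirkl and Xing [22] began the study of forbidden subtournaments for the feedback *vertex* set problem. We know of no earlier classification for feedback arc sets.

On general tournaments MFAST has an approximation scheme [17] and subexponential parameterized algorithms [11; 16]. From the latter we borrow dynamic programming over a list of candidate prefixes. Estimating the cost of each choice and then fixing the clear-cut variables is an idea from approximation schemes for dense problems [15]. Our reductions use Conitzer's lemma on similar candidates [6] and a family of tournaments from Schmerl and Trotter [20].

## 3 Preliminaries

Let $\mathbf T$ be a tournament on a set $V$ of $n$ nodes. We write $u\to v$ if $u$ beats $v$, and $A\Rightarrow B$ if every node of $A$ beats every node of $B$. The out- and in-neighbourhoods of $v$ are $N^+(v)$ and $N^-(v)$. A *module* is a set whose nodes all have the same out-neighbours outside it. Any $2^k$ nodes include $k$ that form a transitive tournament.

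A *ranking* is a linear order. An edge is *backward* if it points from a later node to an earlier one, and the *cost* is the number of backward edges. The least cost of a ranking of $R\subseteq V$ is $\mathrm{fas}(R)$. A *gap* of an interval is a position between two consecutive nodes or at either end.

A *blow-up* of $\mathbf H$ replaces each node by a nonempty transitive module, called a *part*. In $\mathbf H[k]$ all parts have size $k$. A *flip* reverses all edges between some set, possibly empty, and its complement. A tournament is $\mathbf H$*-free* if it has no subtournament isomorphic to $\mathbf H$. With $\mathbf C$ the 3-cycle, put
$$\mathbf D=(\bullet\Rightarrow\mathbf C),\qquad \mathbf S=(\mathbf D\Rightarrow\bullet).$$
The two diamonds are $\mathbf D$ and its reverse. Constants, including those in $O(\cdot)$, depend on the fixed parameters but not on $n$. We use six known facts.

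**(F1)** An $h$-partite $h$-uniform hypergraph with density at least $\delta$ and large enough equal parts contains a complete $h$-partite subhypergraph of any prescribed size [10]. Passing to random disjoint subsets gives the following consequence. For all $\mathbf H,k,r,\delta$ there is $c$ such that, in an $\mathbf H[k]$-free tournament, $r$ nodes drawn independently and uniformly from sets of size at least $c$ contain a copy of $\mathbf H$ with probability less than $\delta$.

**(F2)** A tournament with $o(n^{|\mathbf H|})$ copies of $\mathbf H$ can be made $\mathbf H$-free by reversing $o(n^2)$ edges [12].

**(F3)** Sorting by the number of wins costs at most five times the optimum [7].

**(F4)** The nodes of a tournament with neither diamond can be given angles so that $u\to v$ exactly when $\sin(\theta_v-\theta_u)>0$ [19, Theorem 6]. Some optimal ranking is then a *sweep*, which lists the nodes in circular order from some starting point [23, Theorem 8].

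**(F5)** Suppose a family of subsets of $X$ has VC dimension at most $d$, and any two members differ in more than $\eta|X|$ elements. Then its size is bounded in terms of $d$ and $\eta$ [14].

**(F6)** Given disjoint modules, some optimal ranking keeps each of them contiguous [6].

Call a ranking *stable* if its cost cannot be lowered by moving one node, or by re-sorting an interval by wins within that interval, with fixed tie-breaking. Local search finds a stable ranking in polynomial time. Intervals of optimal rankings are optimal, and hence stable. In a stable ranking, every interval $J$ costs at most $5\,\mathrm{fas}(J)$, and at most half of the edges between a node and an interval adjacent to it are backward.

All proofs are in the Appendix.

## 4 Optimal Rankings of $\mathbf D[k]$-Free Tournaments

We begin with sets that avoid a blow-up of the 3-cycle, apart from a few exceptional nodes.

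**Lemma 1. (Pivots)** *Fix $K$ and $0<\delta\le1/4$. There is a constant $c$ with the following property. Let $E\subseteq R\subseteq V$, where $R\setminus E$ is $\mathbf C[K]$-free, and put $\Lambda=c(|E|+\log n)$. In every stable ranking of $R$:*

*(a) If $M$ is an interval with $|M|\ge c(1+|E|)$, then all but $\Lambda$ of the nodes outside $M$ have at most $\delta|M|$ backward edges with $M$.*

*(b) If $A$ precedes $B$ and $|A|,|B|\ge\Lambda$, then at most a $\delta$ fraction of the edges between them are backward. The same holds for the edges inside any set of at least $\Lambda$ nodes.*

For the rest of this section, $k$ is fixed, $\mathbf T$ is $\mathbf D[k]$-free, $\sigma$ is an optimal ranking of $\mathbf T$, and $s=2^{k+2}$. The next two lemmas restrict where cycles can occur in $\sigma$.

**Lemma 2.** *For every $\varepsilon>0$ and all large $n$, among any six disjoint intervals of $\sigma$ there is one of cost at most $\varepsilon n^2$.*

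**Lemma 3.** *There is a constant $\kappa$ such that the following holds for all large $K$. Let $I$ be an interval of $\sigma$ that contains $\mathbf C[K]$.*

*(a) Fewer than $\kappa|I|$ nodes precede $I$.*

*(b) Suppose at least $\kappa|I|$ nodes follow $I$. Then there are a copy $\Delta$ of $\mathbf C[s]$ in $I$ and an interval $J$ immediately after $I$, with $10|I|\le|J|\le\kappa|I|$, such that at least $0.9|J|$ nodes of $J$ lose to all of $\Delta$.*

For $|A|\ge s$ define
$$Z(A)=\{v\notin A:\ v\text{ beats at most }|A|/4\text{ nodes of }A\}.$$
This set is $\mathbf C[k2^{|A|}]$-free. Otherwise it contains a $\mathbf C[k]$ in which nodes of the same part have the same out-neighbours in $A$. At least $|A|/4\ge2^k$ nodes of $A$ beat all of this copy, which gives $\mathbf D[k]$.

**Theorem 4. (Runs)** *For large $n$, the ranking $\sigma$ splits into $O(1)$ intervals, called runs, such that each run $R$ satisfies $|R\setminus Z(A)|=O(\log n)$ for some set $A$ with $s\le|A|=O(1)$.*

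**Theorem 5. (Margins)** *Let $R\ne R'$ be runs of such a splitting, and let $m\ge0$. At most $O(m+\log n)$ nodes of $R$ can individually be moved to a gap of $R'$ at an extra cost of at most $m$.*

## 5 Polynomial Time Algorithm for $\mathbf D[k]$-Free Tournaments

The algorithm recovers the runs $R_1,\dots,R_p$ from $O(\log n)$ guessed bits. Let $d_i(v)$ be the number of backward edges at $v$ when $v$ is moved to its cheapest gap of $R_i$. By optimality, the run containing $v$ minimizes $d_i(v)$.

Let $A_i$ be the set that Theorem 4 gives for $R_i$. Let $\tau_i$ be a stable ranking of $Z(A_i)$, followed by the other nodes in any order. We will show that, up to an error of $c_1\log n$,
$$d_i(v)\approx\sum_{j<i}|N^+(v)\cap R_j|+\sum_{j>i}|N^-(v)\cap R_j|+\min_P\Big(|N^+(v)\cap P\cap R_i|+|(N^-(v)\setminus P)\cap R_i|\Big),\tag{1}$$
where $P$ ranges over the prefixes of $\tau_i$. Let $\mathcal F$ be the family of all sets $N^+(v)\cap P$ and $N^-(v)\setminus P$, over all $v$ and all prefixes $P$ of $\tau_1,\dots,\tau_p$. Below, $\eta$ is a small constant and $c_2$ is a large one.

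> **Algorithm 1** `HalveRank`
>
> 1. Branch over $p$ and $A_1,\dots,A_p$ within the bounds of Theorem 4, allowing one extra run. Compute $\tau_1,\dots,\tau_p$. Let $X$ be the set of nodes not yet assigned to a run, initially $V$.
> 2. While $|X|>c_2\log n$:
>    - Choose a maximal $\mathcal F_0\subseteq\mathcal F$ whose members pairwise differ in more than $\eta|X|$ nodes of $X$.
>    - Branch over the values of all $|F\cap X\cap R_j|$, for $F\in\mathcal F_0$ and $j\le p$, rounded to multiples of $\eta|X|$.
>    - Compute estimates $\hat d_i(v)$ from (1). Count assigned nodes exactly. On $X$, replace each set by its nearest member of $\mathcal F_0$.
>    - Put $e=2(p+1)\eta|X|+c_1\log n$. Assign $v\in X$ to run $i$ if $\hat d_i(v)+2e<\hat d_j(v)$ for all $j\ne i$.
>    - Abandon the branch if more than half of $X$ is still unassigned.
> 3. Branch over all assignments of $X$. For $0\le i\le p$, add the union of the first $i$ runs to a list $\mathcal P$.
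> 4. Whenever $v\notin P$ and both $P$ and $P\cup\{v\}$ are in $\mathcal P$, join the first to the second by an edge of length $|N^+(v)\cap P|$. Output a shortest path from $\emptyset$ to $V$.

**Theorem 6.** *For every fixed $k$, `HalveRank` finds an optimal ranking of any $\mathbf D[k]$-free tournament in polynomial time. The list $\mathcal P$ contains every prefix of every optimal ranking. Hence one can also count the optimal rankings, and find all nodes ranked first by one of them, in polynomial time.*

Reversing all edges gives the same result for the other diamond.

**Remark.** MFAST splits over strong components, so the case $k=1$ already covers the rank 2 and Block-Rank 2 classes of [23]. The theorem also covers all $\mathbf C[k]$-free tournaments. These include the tournaments of cycle rank less than $k$, because $\mathbf C[k]$ stays strongly connected after any $k-1$ nodes are deleted.

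**Remark.** These classes are much larger than any class of fixed rank. Take a transitive tournament and reverse the edges of any graph without 4-cycles. Any $3k$ nodes span $O(k^{3/2})$ reversed edges, whereas $\mathrm{fas}(\mathbf C[k])=k^2$. So for a large constant $k$ there are $2^{\Omega(n^{3/2})}$ tournaments that are $\mathbf C[k]$-free. Only $2^{O(rn\log n)}$ tournaments have rank $r$ [2].

## 6 A Dichotomy for Forbidden Blow-ups

We prove hardness close to two simple classes, each closed under taking subtournaments.

The class $\mathcal B_1$ consists of the tournaments that have a transitive module whose complement is transitive.

A *word tournament* has as nodes the positions of a word in the letters $\mathsf b,\mathsf u$. Its edges point from left to right, except that edges between two $\mathsf u$'s point from right to left. The class $\mathcal B_2$ consists of the tournaments $M\Rightarrow P\Rightarrow Q\Rightarrow M$, where $M$ is a word tournament and $P,Q$ are transitive. Any of these sets may be empty.

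**Theorem 7.** *For each $i\in\{1,2\}$, MFAST is NP-hard on tournaments obtained from a member of $\mathcal B_i$ by reversing the edges of a forest.*

**Lemma 8.** *(a) If $\mathbf H$ lies in no blow-up of $\mathbf S$, then for some $i$ it has a subtournament $\mathbf F\notin\mathcal B_i$ on at most six nodes.*

*(b) If no flip of $\mathbf H$ lies in a blow-up of $\mathbf D$, then for some $i$ it has a six-node subtournament $\mathbf F$ with no flip in $\mathcal B_i$.*

**Theorem 9. (Dichotomy)** *Fix a tournament $\mathbf H$ and $k\ge6$.*

*(a) On tournaments containing no flip of $\mathbf H[k]$, MFAST is polynomial time solvable if some flip of $\mathbf H$ lies in a blow-up of $\mathbf D$. Otherwise it is NP-hard.*

*(b) On $\mathbf H[k]$-free tournaments, MFAST is polynomial time solvable if $\mathbf H$ lies in a blow-up of a diamond. It is NP-hard if $\mathbf H$ lies in no blow-up of $\mathbf S$.*

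Part (b) leaves open exactly the case in which $\mathbf H$ is itself a blow-up of $\mathbf S$.

## 7 Conclusion

The tractability of MFAST on rank 2 tournaments needs only the absence of some fixed blow-up of a diamond. Among flip classes of $k$-fold blow-ups with $k\ge6$, no other case is tractable unless P = NP. We have not settled $\mathbf S[k]$-free tournaments, or general configurations with $k<6$. Our exponent comes from regularity and compactness arguments, so finding a practical algorithm is also open.

## References

[1] N. Alon. Ranking tournaments. *SIAM J. Discrete Math.*, 20, 2006.

[2] N. Alon, S. Moran, A. Yehudayoff. Sign rank versus VC dimension. *COLT*, 2016.

[3] G. Bachmeier et al. $k$-majority digraphs and the hardness of voting with a constant number of voters. *J. Comput. Syst. Sci.*, 105, 2019.

[4] P. Charbit, S. Thomassé, A. Yeo. The minimum feedback arc set problem is NP-hard for tournaments. *Combin. Probab. Comput.*, 16, 2007.

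[5] X. Chen, G. Ding, W. Zang, Q. Zhao. Ranking tournaments with no errors I, II. *J. Combin. Theory B*, 141 and 142, 2020.

[6] V. Conitzer. Computing Slater rankings using similarities among candidates. *AAAI*, 2006.

[7] D. Coppersmith, L. Fleischer, A. Rudra. Ordering by weighted number of wins gives a good ranking for weighted tournaments. *SODA*, 2006.

[8] T. Davot, L. Isenmann, S. Roy, J. Thiebaut. Degreewidth: a new parameter for solving problems on tournaments. arXiv:2212.06007.

[9] A. Ehrenfeucht, G. Rozenberg. Primitivity is hereditary for 2-structures. *Theoret. Comput. Sci.*, 70, 1990.

[10] P. Erdős. On extremal problems of graphs and generalized graphs. *Israel J. Math.*, 2, 1964.

[11] F. Fomin, M. Pilipczuk. Subexponential parameterized algorithm for computing the cutwidth of a semi-complete digraph. *ESA*, 2013.

[12] J. Fox, L. Gishboliner, A. Shapira, R. Yuster. The removal lemma for tournaments. *J. Combin. Theory B*, 136, 2019.

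[13] M. Garey, D. Johnson, L. Stockmeyer. Some simplified NP-complete graph problems. *Theoret. Comput. Sci.*, 1, 1976.

[14] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 69, 1995.

[15] M. Karpinski, W. Schudy. Linear time approximation schemes for the Gale–Berlekamp game and related minimization problems. *STOC*, 2009.

[16] M. Karpinski, W. Schudy. Faster algorithms for feedback arc set tournament, Kemeny rank aggregation and betweenness tournament. *ISAAC*, 2010.

[17] C. Kenyon-Mathieu, W. Schudy. How to rank with few errors. *STOC*, 2007.

[18] S. Kim, O. Kwon, M. Lee. An FPT algorithm for cycle rank on semi-complete digraphs. arXiv:2606.29336.

[19] A. Rajkumar, V. Veerathu, A. B. Mir. A theory of tournament representations. arXiv:2110.05188.

[20] J. Schmerl, W. Trotter. Critically indecomposable partially ordered sets, graphs, tournaments and other binary relational structures. *Discrete Math.*, 113, 1993.

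[21] G. Song, M. Yang, W. Zang. Tournament ranking: duality and efficiency. arXiv:2606.31565.

[22] S. Spirkl, Y. Xing. Complexity of the feedback vertex set problem in tournaments with forbidden subtournaments. arXiv:2601.17169.

[23] V. Veerathu, A. Rajkumar. On the structure of parametric tournaments with application to ranking from pairwise comparisons. *NeurIPS*, 2021.

## A Appendix

### Proof of Lemma 1

(a) By symmetry, consider only nodes after $M$. Let $J_i$ be the interval of length $2^i|M|$ that starts where $M$ starts, truncated at the end of $R$. Suppose $v$ beats more than $\delta|M|$ nodes of $M$. Take the largest $i$ such that $J_i$ precedes $v$ and $v$ beats more than $\delta|J_i|$ of its nodes.

Count the pairs $x,y\in J_{i+1}$ with $x$ before $y$ and $y\to v\to x$. If $J_{i+1}$ precedes $v$, then by maximality at least $(1-\delta)|J_i|$ nodes of $J_{i+1}\setminus J_i$ beat $v$. Otherwise $v\in J_{i+1}$. By stability, the $j$-th last out-neighbour of $v$ before $v$ is then separated from $v$ by at least $j$ in-neighbours. In both cases there are at least $\delta^2|J_i|^2/2\ge\delta^2|J_{i+1}|^2/8$ such pairs.

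At most $5\,\mathrm{fas}(J_{i+1}\setminus E)+6|E||J_{i+1}|$ pairs in $J_{i+1}$ are backward or meet $E$. By (F1) and (F2), this is at most $\delta^2|J_{i+1}|^2/16$ for large $c$. Every other counted pair forms a 3-cycle with $v$. By (F1), each value of $i$ therefore arises from only $O(1)$ nodes $v\notin E$. There are $O(\log n)$ values of $i$.

(b) Let $c'\ge6$ be a large constant for which (a) holds. Let $M$ be the interval of $c'(1+|E|)$ nodes that begins at the first node of $B$. Delete from $A$ and $B$ the nodes of $M\cup E$ and the exceptions in (a). For large $c$ this removes at most a $\delta/4$ fraction of each set.

For each remaining pair $a\in A$, $b\in B$, at least a third of the nodes $x\in M\setminus E$ satisfy $a\to x\to b$. By (F1), at most a $\delta/2$ fraction of these pairs have $b\to a$. This proves the first statement. For the second, split the set into $\lceil4/\delta\rceil$ nearly equal consecutive parts and use the first statement with $\delta/2$. □

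### Proof of Lemma 2

Suppose there are counterexamples with $n\to\infty$. Enlarge the six intervals so that they partition $\sigma$, and call them *pieces*.

**Passing to rank 2.** By (F1) and (F2), reversing $o(n^2)$ edges makes $\mathbf T$ free of $\mathbf D$. Only the first strong component can then contain a cycle. Delete the other nodes. This changes neither the optimum of the tournament nor that of any piece.

The remaining component does not contain the reverse of $\mathbf D$ either. Suppose the set $B$ of nodes losing to all of some 3-cycle is nonempty. Some $x\in B$ beats some $y\notin B$. The node $y$ has both an in-neighbour and an out-neighbour on the cycle, so the cycle has an edge $a\to b$ with $a\to y\to b$. Then $a$ beats the 3-cycle $y,b,x$, a contradiction.

Apply (F4). Only the circular order of the angles and their antipodes matters, so we may take these points equally spaced. Replace the order of each piece by an optimal sweep. The resulting ranking is within $o(n^2)$ of optimal, and each piece costs at least $(\varepsilon-o(1))n^2$.

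**Passing to a measure.** Lift the angles to numbers in $[0,24\pi]$ that increase along the ranking, with each piece inside an interval of length $2\pi$. A pair $a<b$ is backward exactly when $\sin(b-a)<0$. Give each node mass $1/n$, and take weak limits of the six pieces along a subsequence. Their sum $\mu$ has bounded density, because $\Omega(n)$ nodes remain and the spacing is equal.

Define the cost of $\mu$ as the $\mu\times\mu$ measure of the backward pairs $a<b$. This is the limit of the normalized costs. *Translating finitely many measurable parts of $\mu$ by multiples of $2\pi$ cannot lower its cost.* If the parts are intervals, an improvement would improve the finite rankings by $\Omega(n^2)$. General parts follow by approximation.

If the support has a hole of length at least $2\pi$, lower everything to its right by $2\pi$. This changes no pair, so we may assume there is no such hole. At a hole of length in $[\pi,2\pi)$, the same move changes only the pairs across the hole at distance less than $2\pi$. These have positive measure and all become forward, which is impossible.

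Each piece has positive cost and so spans more than $\pi$. After a translation, the support therefore has convex hull $[0,L]$ with $L>6\pi$, and every subinterval of length $\pi$ has positive mass.

**Free moves.** Consider the continuous, compactly supported function
$$h(y)=\mu(y,y+\pi)-\mu(y+\pi,y+2\pi).$$
For $y<\theta$ we have
$$h(y)-h(\theta)=\mu(y,\theta)-2\mu(y+\pi,\theta+\pi)+\mu(y+2\pi,\theta+2\pi).\tag{2}$$
Let $Y$ have diameter less than $\pi$. Raising or lowering $Y$ by $2\pi$ changes the cost by
$$\int_Yh(y)\,d\mu-\tfrac12\mu(Y)^2\qquad\text{or}\qquad-\int_Yh(y-2\pi)\,d\mu-\tfrac12\mu(Y)^2,$$
respectively. The last term appears because pairs inside $Y$ keep their order. Both changes are nonnegative, so
$$h(y)>0\ \text{ and }\ h(y-2\pi)<0\quad\text{for }\mu\text{-almost every }y.\tag{3}$$

Let $\theta$ be the right endpoint of a component of $\{h>0\}$. For $y$ in that component, (2) and (3) give
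$$0<h(y)=\mu(y,\theta)-2\mu(y+\pi,\theta+\pi).$$
So every short interval $Y$ ending at $\theta$ has positive mass. Raising it changes the cost by $-2\int_Y\mu(y+\pi,\theta+\pi)\,d\mu$, which must be zero. Thus $Y$ can be raised for free, and there is no mass immediately to the left of $\theta+\pi$.

Symmetrically, let $\theta'$ be the left endpoint of a component of $\{h<0\}$. Every short interval starting at $\theta'+2\pi$ has positive mass and can be lowered for free.

Two right endpoints cannot be at distance less than $\pi$. Raising both short intervals would avoid the positive cost that the first pays for passing the second, and so would lower the total cost. The same holds for left endpoints of negative components. In particular, there are finitely many components of each sign.

Similarly, $0<\theta'+2\pi-\theta<\pi$ is impossible. Each of the two free moves pays for exchanging the two intervals, but making both moves pays for this only once.

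**The contradiction.** By (3), $h$ takes both signs on every open subinterval of $[0,4\pi]$ of length $\pi$. Hence there are $0<\theta\le\theta'<2\pi$ such that a positive component ends at $\theta$, a negative component starts at $\theta'$, and $h=0$ on $[\theta,\theta']$. By (3) and (2), the interval $[\theta+\pi,\theta'+\pi]$ has no mass.

Choose $a\in(\theta,\theta+\pi)$ with $h(a)>0$. Its component ends at some $\theta_2<a+\pi<\theta+2\pi$. There is mass immediately to the left of $\theta_2$, so $\theta_2\notin[\theta+\pi,\theta'+\pi]$. Therefore either $0<\theta_2-\theta<\pi$ or $0<\theta'+2\pi-\theta_2<\pi$. Both were excluded above. □

### Proof of Lemma 3

Put $\delta=1/(40s)$ and $\gamma=\delta^2/100$. Choose an integer $\lambda\ge2\cdot100^{14}/\gamma$, and let $\kappa=10\cdot100^7\lambda^6$. Suppose there are at least $\kappa|I|$ nodes on one side of $I$. Write $J(L)$ for the $L$ nodes nearest to $I$ on that side.

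Let $L_i=10\cdot100^7\lambda^i|I|$ for $0\le i\le6$. Apply Lemma 2 to $J(L_6)$ with $\varepsilon=\lambda^{-12}$. For large $K$, one of the six intervals $J(L_i)\setminus J(L_{i-1})$ costs at most $L_0^2$. Then $J(L_i)$ costs at most $L_0^2+L_{i-1}L_i\le\gamma\ell^2$, where $\ell=L_i/100^7\ge10|I|$.

Divide $J(L_i)$ into shells $S_0=J(\ell)$ and $S_j=J(100^j\ell)\setminus J(100^{j-1}\ell)$ for $1\le j\le7$. By stability, a node $x\in I$ has at most $(L+|I|)/2$ backward edges with $J(L)$. So at least a third of its edges with each shell are forward. Call $x$ *bad* for a shell if at least a $\delta$ fraction of these edges are backward.

Let $x$ be bad for $S_a$ and $S_b$, where $a<b$ are even. Draw one random node from each of $S_a,S_{a+1},S_b,S_{b+1}$. With probability at least $\delta^2/9-6\gamma>0$, the six edges among them are forward and their edges with $x$ alternate in direction. Three consecutive ones $z,z',z''$ then satisfy $z\to x\to z'$ and $z''\to x$. So $z$ beats the 3-cycle $x,z',z''$. By (F1), the number of nodes that are bad for two even shells is bounded independently of $K$.

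Hence one of the four even shells, say $S_j$, has at most $3K/4+O(1)\le K-s$ bad nodes in the copy of $\mathbf C[K]$. Form $\Delta$ from $s$ other nodes of each part. At least a $1-3s\delta=0.925$ fraction of $S_j$ has only forward edges with $\Delta$. These nodes make up at least $0.9$ of $J=J(100^j\ell)$.

If $J$ precedes $I$, these nodes beat all of $\Delta$ and we obtain $\mathbf D[k]$. This proves (a). If $J$ follows $I$, we have (b). □

### Proof of Theorem 4

Fix a large $K$ as in Lemma 3. Every $\mathbf C[K]$-free interval qualifies as a run. If it has bounded length, any $A$ will do. Otherwise take for $A$ its first $c\ge s$ nodes, and use Lemma 1(a) with $E=\emptyset$ and $\delta=1/4$.

We may thus assume that $\mathbf T$ contains $\mathbf C[K]$. Let $I$ be the shortest prefix that does, and put $t=|I|$. The first $t-1$ nodes are $\mathbf C[K]$-free. By Lemma 3(a), so is every interval after $I$ of length at most $t/\kappa$. Hence every prefix of length at most $(\kappa+1)t$ splits into $O(1)$ runs.

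If $n$ is larger than this, take $\Delta$ and $J$ from Lemma 3(b), and name the parts of $\Delta$ so that $X_1\Rightarrow X_2\Rightarrow X_3\Rightarrow X_1$. Let $\Sigma$ be the set of nodes that beat fewer than $2k$ nodes in each part. Then $\Sigma$ is disjoint from $\Delta$, and $\Sigma\subseteq Z(X_1)$. It suffices to show that all but $O(\log n)$ nodes after $J$ belong to $\Sigma$.

**Claim.** *There is $c=c(k)$ such that, if $\Sigma'\subseteq\Sigma$ and $|\Sigma'|\ge c$, then at most $c$ nodes outside $\Sigma\cup\Delta$ lose to a quarter or more of $\Sigma'$.*

Suppose not. Use the bipartite case of Erdős's theorem in (F1), followed by the pigeonhole principle. We obtain transitive $k$-sets $G\subseteq\Sigma$ and $N\subseteq V\setminus(\Sigma\cup\Delta)$ with $G\Rightarrow N$, such that within each set all nodes have the same out-neighbours in $\Delta$.

Let $X_i^+$ be the nodes of $X_i$ that $N$ beats, and let $X_i^-=X_i\setminus X_i^+$. Some $|X_i^+|$ is less than $k$, since $\mathbf T$ is $\mathbf D[k]$-free.

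Suppose some $|X_i^+|$ is at least $3k$. Rotate the indices so that $|X_1^+|<3k\le|X_2^+|$. Delete from $X_1^-$ and $X_2^+$ the nodes that $G$ beats. At least $k$ nodes remain in each. Now $X_1^-$ beats all of the cycle $N\Rightarrow X_2^+\Rightarrow G\Rightarrow N$.

Otherwise every $|X_i^-|$ exceeds $3k$. Since $N$ is outside $\Sigma$, we may assume $|X_2^+|\ge2k$. As $X_2$ is transitive, there are $k$-sets $Y^+\subseteq X_2^+$ and $Y^-\subseteq X_2^-$ of which one beats all of the other.

- If $Y^+\Rightarrow Y^-$, then $X_1^-$ beats the cycle $N\Rightarrow Y^+\Rightarrow Y^-\Rightarrow N$.
- If $Y^-\Rightarrow Y^+$, then $Y^-$ beats the cycle $N\Rightarrow Y^+\Rightarrow X_3^-\Rightarrow N$.

Every case gives $\mathbf D[k]$, which proves the claim.

Let $t_0=t+|J|$ and $t_{j+1}=\min(n,\lfloor1.1t_j\rfloor)$. At least $0.8t_0$ of the first $t_0$ nodes are in $\Sigma$. Suppose the same holds for $t_j$. By stability, a node at a position in $(t_j,t_{j+1}]$ beats at most $0.55t_j$ earlier nodes. It therefore loses to at least $t_j/4$ nodes of $\Sigma$ among the first $t_j$. By the claim, at most $c$ nodes at these positions are outside $\Sigma$. Since $t_j\ge K$ is large, the induction continues. It reaches $n$ in $O(\log n)$ steps. □

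### Proof of Theorem 5

Put $\delta=3^{-10}$. Choose $\Lambda=\Theta(\log n)$ so that Lemma 1(b) holds in both runs. Let $Y\subseteq R$ be the set in question, and let $g(y)$ be a cheapest gap of $R'$ for $y$. Suppose $|Y|\ge c(m+\Lambda)$ for a large constant $c$.

**Moving many nodes at once.** Move a set $Y'\subseteq R$ simultaneously to gaps of $R'$. Let $m_y$ be the extra cost of making the move of $y$ alone. Let $b$ and $b'$ count the backward edges inside $Y'$ before and after the joint move.

Each pair in $Y'$ is exchanged in exactly one of the individual moves. These pairs therefore contribute $\binom{|Y'|}2-2b$ to $\sum m_y$, while they contribute $b'-b$ to the joint move. All other edges contribute equally to both. Optimality gives
$$\binom{|Y'|}{2}\le\sum_{y\in Y'}m_y+b+b'.\tag{4}$$

This has two consequences. First, for any gap $g$ of $R'$, only $O(m+\Lambda)$ nodes $y\in Y$ have $g(y)$ within distance $10\Lambda$ of $g$. To see this, move all of them to $g$ in their present order. Then $m_y\le m+10\Lambda$, and $b=b'$ is small by Lemma 1(b).

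Second, move every $y\in Y$ to $g(y)$. By (4), at most $m|Y|+\delta\binom{|Y|}2\le\delta|Y|^2$ edges inside $Y$ are forward in the new order. Split $Y$ into consecutive thirds $Y_1,Y_2,Y_3$ in this order. Cut $R'$ into consecutive intervals $I_1,I_2,I_3$ so that $g(y)$ is a gap of $I_i$ for each $y\in Y_i$.

**Grouping the gaps.** Discard the nodes whose gaps are within $10\Lambda$ of an end of their interval $I_i$. Cover the other gaps of $I_i$ by $O(\log n)$ intervals $J$, each of length about one fifth of its distance from the nearer end. Then $|J|\ge\Lambda$. The intervals $J^-$ and $J^+$, consisting of the $3|J|$ nodes just before and just after $J$, both lie in $I_i$.

Assign each $y$ to an interval $J$ covering $g(y)$. Since this gap is cheapest, $y$ beats at most half of the nodes between the start of $J^-$ and $g(y)$, and hence at most $2|J|$ of them. So $y$ loses to at least a third of $J^-$. Likewise it beats at least a third of $J^+$.

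Discard the nodes assigned to any $J$ that received fewer than a large constant number of nodes. This removes $O(\log n)$ nodes. At least $|Y|/4$ nodes remain in each $Y_i$.

**Finding diamonds.** For $i=1,2,3$, draw $y_i$ uniformly from what remains of $Y_i$. Then draw $q_i\in J^-$ and $p_i\in J^+$ uniformly, where $J$ is the interval of $y_i$. With probability at least $(1-16\delta)3^{-6}-15\delta>\delta$, all of the following hold:

- $y_j\to y_i$ for all $i<j$;
- $q_i\to y_i\to p_i$ for all $i$;
- all edges among $q_1,p_1,q_2,p_2,q_3,p_3$ are forward.

These nine nodes then contain $\mathbf D$. Suppose they do not, and let $i<j$. We must have $y_i\to q_j$, since otherwise $q_i$ beats the 3-cycle $y_i,p_i,q_j$. Thus $y_i,q_j,y_j$ is a 3-cycle. The node $q_i$ cannot beat all of it, so $y_j\to q_i$. But now $y_3$ beats the 3-cycle $y_1,q_2,y_2$.

Conditional on the three intervals $J$, the nine nodes are independent and uniform in large sets. This contradicts (F1). □

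### Proof of Theorem 6

Bounded $n$ is handled by brute force. Fix an optimal ranking $\sigma$ and one of its prefixes. Take the runs of Theorem 4, and split one further if needed so that the prefix is a union of runs. We follow the branch in which all guesses are correct.

**Formula (1).** The formula is exact if $P$ ranges over the prefixes of $\sigma$. Let $P$ and $P'$ be prefixes of equal size of $R_i\cap Z(A_i)$ under $\sigma$ and $\tau_i$. The set $P\setminus P'$ precedes $P'\setminus P$ in $\sigma$ and follows it in $\tau_i$. Every edge between them is therefore backward in one of two stable rankings. By Lemma 1(b) with $\delta=1/4$, both sets have size $O(\log n)$. Since also $|R_i\setminus Z(A_i)|=O(\log n)$, formula (1) follows.

**The family $\mathcal F$ has bounded VC dimension.** Suppose the out-neighbourhoods shatter a set of size $2^{3k}+j$. Choose a transitive $3k$-subset of it. At least $2^j$ nodes beat exactly the middle $k$ nodes of this subset. For large $j$, some $k$ of them lie outside the subset and are transitive, which gives $\mathbf D[k]$.

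So neighbourhoods have bounded VC dimension. The prefixes form $p$ chains, so the Sauer–Shelah lemma gives the same conclusion for $\mathcal F$. By (F5), $|\mathcal F_0|=O(1)$.

**Halving.** Each of the $p+1$ counts in (1) is estimated within $2\eta|X|$. Thus $|\hat d_i(v)-d_i(v)|\le e$. If $v$ is assigned to run $i$, then $i$ is the unique minimizer of $d_i(v)$, so the assignment is correct.

If $v$ stays unassigned, it can be moved to another run at an extra cost of at most $4e$. By Theorem 5 there are $O(e+\log n)$ such nodes, with a constant independent of $\eta$. For small $\eta$ and large $c_2$ this is at most $|X|/2$. The branch therefore survives, and step 3 puts the chosen prefix into $\mathcal P$.

**Running time.** Step 1 has $n^{O(1)}$ branches. Step 2 has $O(\log n)$ rounds with $O(1)$ branches each. Step 3 has at most $p^{c_2\log n}$ branches. The total is polynomial.

Each path from $\emptyset$ to $V$ in step 4 describes a ranking, and its length is the cost. The shortest paths are thus exactly the optimal rankings. Dynamic programming finds them, counts them, and identifies their first nodes. □

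### Proof of Theorem 7

**Frames.** A *frame* is a transitive sequence of $r$ *blocks*, each a transitive module of the same size $\beta$. Suppose there are $x\geq 1$ other nodes and $\beta>rx+x^2$. Then some optimal ranking keeps the frame in order and puts each other node in a gap of the block sequence that minimizes its cost against the frame.

Indeed, the blocks can be kept contiguous by (F6). Misordering two of them costs $\beta^2$, which exceeds the cost of any ranking with the frame in order. A gap that is not cheapest costs an extra $\beta>x^2$. All blocks below have an even, polynomially bounded size that is large enough for this argument.

**The common gadget.** We reduce from Minimum Bisection, which is NP-hard [13]. Let the graph have vertices $1,\dots,\nu$, with $\nu$ even, and $m$ edges. Put $w=4m+6$.

Let $U$ be a transitive tournament made of groups $U_1,\dots,U_\nu$ of size $w$, with $U_j\Rightarrow U_i$ for $i<j$. For each graph edge $ij$, reverse two edges between $U_i$ and $U_j$, in such a way that all reversed edges form a matching.

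Let $\mathrm{sc}(u)$ be the out-degree minus the in-degree of $u$ in $U$ after these reversals. Its sum over each group is divisible by four. By rounding partial sums, choose even integers $\phi(u)$ such that $|\phi(u)-\mathrm{sc}(u)/2|\le2$ and these differences sum to zero on each group.

Add a transitive set $W$ with equal halves $W^+\Rightarrow W^-$, where $U\Rightarrow W^+$ and $W^-\Rightarrow U$. The *bias* of a node is its cost against $W$ when placed before $W$, minus its cost when placed after $W$. Reversing one of its edges with $W^+$ adds $2$ to the bias, and reversing one with $W^-$ subtracts $2$. We can thus prescribe any polynomially bounded even biases while using each node of $W$ at most once.

Give each $u$ the bias $\phi(u)$. For $L\subseteq U$ and $\bar L=U\setminus L$, consider the *standard order*
$$L\cap U_1,\ \dots,\ L\cap U_\nu,\ W,\ \bar L\cap U_1,\ \dots,\ \bar L\cap U_\nu,$$
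with each listed set in its transitive order. Put $a_i=|L\cap U_i|$, and let $\rho(L)$ count the reversed edges between $L$ and $\bar L$.

The number of edges from $\bar L$ to $L$ is $\frac12\big(|L||\bar L|-\sum_{u\in L}\mathrm{sc}(u)\big)$. Inside $L$ or $\bar L$, the backward edges are the unreversed edges between different groups. Their number is a constant minus $|L||\bar L|$, plus $\sum_i a_i(w-a_i)+\rho(L)$. Up to a known constant, the standard order therefore costs
$$\Psi(L)=\frac12\Big(|L|-\frac{|U|}2\Big)^2+\sum_i a_i(w-a_i)+\rho(L)+\sum_{u\in L}\Big(\phi(u)-\frac{\mathrm{sc}(u)}2\Big).$$

An unsplit group contributes zero to the two sums. A split group contributes at least
$$a_i(w-a_i)-2\min(a_i,w-a_i)\ge w/2-2>2m.$$
If no group is split but $|L|\ne|U|/2$, the first term exceeds $2m$. Otherwise $L$ is a bisection and $\Psi(L)$ is twice its cut size, which is at most $2m$. So $\min\Psi$ is twice the minimum bisection. It remains to force the standard order within each class.

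**The class $\mathcal B_1$.** Take a frame spelled by $2\nu$ copies of the word $\mathsf P^w\mathsf Q^w\mathsf P^w\mathsf Q^w$. Here $U$ beats every $\mathsf P$ block and loses to every $\mathsf Q$ block. Insert $W$ into the transitive order of the frame after copy $\nu$. Before any reversals, this tournament is in $\mathcal B_1$.

Let $u$ be the $a$-th node of $U_i$. In copies $i$ and $\nu+i$, reverse its edges with the $a$-th block of the first $\mathsf P^w$ and with the $a$-th block of the last $\mathsf Q^w$.

Measure the cost of $u$ against the frame relative to the leftmost gap. It equals $-2\beta$ at the midpoints of these two copies, and is at least $-\beta$ at every other gap of the block sequence. The nodes of $W$ have a unique cheapest gap, after copy $\nu$. Hence the optimum is a known constant plus $\min\Psi$.

**The class $\mathcal B_2$.** Take a transitive sequence $B_0,B_0',B_1,B_1',\dots,B_\nu,B_\nu'$ of sets of size $\beta$. Let $U_i$ lose to $B_j\cup B_j'$ for $j<i$, and beat it for $j\ge i$. Together with $U$, these sets form a word tournament $M$ before the reversals.

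Add much larger blocks $P_0,Q_0$ of equal size, so that $P_0,W^+,W^-,Q_0$ is a transitive sequence. Let $M\Rightarrow P_0\cup W^+$ and $W^-\cup Q_0\Rightarrow M$. Before any reversals, this tournament is in $\mathcal B_2$.

Give the nodes of each $B_j$ bias $-2|M|^2$, and those of each $B'_j$ bias $2|M|^2$. Give $u\in U_i$ the bias $\phi(u)+(\nu+1-2i)\beta$ in place of $\phi(u)$.

The frame $P_0,Q_0$ puts $W$ in the middle and each node of $M$ at one of the two ends, at equal cost against this frame. The biases send every $B_j$ to the left and every $B'_j$ to the right. Within each side these sets form a frame, in which $u\in U_i$ has a unique cheapest gap, just before $B_i$ or $B'_i$. So the order on $U\cup W$ is standard.

The cost of $u\in U_i$ against all the $B_j$ and $B'_j$ is $i\beta$ on the left and $(\nu+1-i)\beta$ on the right. Its net bias is therefore $\phi(u)$. The optimum is again a known constant plus $\min\Psi$.

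In both constructions the reversed edges consist of a matching together with pendant edges, so they form a forest. □

### Proof of Lemma 8

Two nodes are *twins* if their edges to every other node have the same direction, and *antitwins* if these edges always have opposite directions. A tournament is *reduced* if it has neither. Flips preserve this property. A tournament is *prime* if its only nonempty modules are the single nodes and the whole set.

**Obstructions.** Let $\mathbf F_1$ be the 3-cycle with one node replaced by a 3-cycle, and let $\mathbf F_2=(\mathbf C\Rightarrow\mathbf C)$. We show that if $\mathbf H$ lies in no blow-up of $\mathbf S$, then it contains $\mathbf F_1$, $\mathbf F_2$, or a prime tournament on five nodes.

Two nontrivial strong components give $\mathbf F_2$. Otherwise there is exactly one, and its quotient by its maximal proper modules is prime. If the quotient is $\mathbf C$, some module is not transitive, which gives $\mathbf F_1$. If not, the quotient has at least five nodes, since no four-node tournament is prime. In a prime tournament, a prime subtournament with at least three nodes that omits at least two nodes extends by two nodes to a prime subtournament [9]. Apply this to a 3-cycle.

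**(a)** A member of $\mathcal B_1$ without twins has at most one node in its distinguished module. So one node meets all its 3-cycles. This excludes $\mathbf F_1$ and $\mathbf F_2$ from $\mathcal B_1$.

A prime five-node member of $\mathcal B_2$ must be a word tournament. Equal adjacent letters are twins, and $\mathsf{bubub}$ has a source. So it is $\mathbf U_5=\mathsf{ububu}$. Its 3-cycles are $123$, $345$, $125$ and $145$, which have no common node. Hence no prime five-node tournament lies in both classes.

**(b)** Flip $\mathbf H$ so that it has a source, and let $\mathbf H'$ be the rest. If $\mathbf H'$ lay in a blow-up of $\mathbf S$, so would this flip of $\mathbf H$. Flipping the bottom part would then place it in a blow-up of $\mathbf D$. So $\mathbf H'$ contains one of the obstructions.

If the obstruction has five nodes, add the source to it. In every case we obtain a reduced six-node tournament: $\mathbf F_2$ is reduced, and the five-node obstructions have no twins, source or sink. It remains to show that a reduced six-node tournament cannot have flips in both classes.

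A flip in $\mathcal B_1$ contains five transitive nodes. A flip of a transitive tournament has rank 2, so these five nodes contain no diamond in any flip.

A flip in $\mathcal B_2$ has at most one node in $P\cup Q$, since two or more would give twins or antitwins. Its word must alternate. If there is a node in $P\cup Q$, the word cannot be $\mathsf{bubub}$, whose source would be a twin or antitwin of that node. So the tournament is $\mathbf U_5$ with an added source or sink.

Every five of its nodes contain a diamond. Indeed, $\mathbf U_5$ contains the diamond $2345$, and deleting any node of $\mathbf U_5$ leaves a 3-cycle. This contradicts the conclusion for $\mathcal B_1$. □

### Proof of Theorem 9

If $\mathbf H'$ lies in $\mathbf D[j]$, then every $\mathbf H'[k]$-free tournament is $\mathbf D[jk]$-free. If $\mathbf H'$ is a flip of $\mathbf H$, then $\mathbf H'[k]$ is a flip of $\mathbf H[k]$. Theorem 6 and its reversal therefore give the polynomial cases.

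For the hard case of (a), take $\mathbf F$ and $i$ from Lemma 8(b). Let $\mathbf T$ be a member of $\mathcal B_i$ with a forest reversed, and suppose it contains a flip of $\mathbf H[k]$. It then contains a flip of $\mathbf F[k]$, whose nodes span fewer than $6k\le k^2$ edges of the forest.

Choose one node uniformly from each part. Any given edge is selected with probability at most $1/k^2$, so some choice contains no forest edge. This choice is a flip of $\mathbf F$ that lies in $\mathcal B_i$, a contradiction. Thus the instances of Theorem 7 contain no flip of $\mathbf H[k]$, and MFAST is NP-hard on this class.

The same argument without flips, using Lemma 8(a), proves the hard case of (b). □
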